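\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\pp}{\mathrm{pmmse}}
\newcommand{\mm}{\mathrm{mmse}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Information from Moments via Gram Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

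\begin{abstract}
We give a short proof of the theorem of Alghamdi and Calmon that the differential entropy and mutual information of light-tailed random variables are limits of integrals of rational functions determined by moments. These functions come from the least mean-square error of a polynomial estimator (the PMMSE) in a Gaussian channel. First, we write the PMMSE as a ratio of two Gram determinants. We then replace the channel output by the noise in one position of the numerator, which leaves its value unchanged and reveals its degree and leading coefficient. This step removes the need for the MMSE dimension, for the truncated moment problem, and for cancellation identities among permutation sums. The proof is the same in every dimension and requires no additional hypothesis.
\end{abstract}

\section{Introduction}

The I-MMSE relation of Guo, Shamai, and Verd\'u~\cite{GSV} recovers mutual information from the minimum mean-square error (MMSE). If $X$ is a square-integrable random vector and $N$ is an independent standard normal vector of the same dimension, then
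\begin{equation} \label{immse}
    I(X;\sqrt{T}X+N) = \frac12 \int_0^T \mm(X \mid \sqrt{t}X+N) \, dt \qquad \text{for every } T>0.
\end{equation}
Alghamdi and Calmon~\cite{AC} turned this relation into a way of computing information from moments. Let $\pp_n(X,t)$ be the least mean-square error in estimating $X$ by a polynomial of degree at most $n$ in $\sqrt{t}X+N.$ Their main result is that $\pp_n(X,t)$ is a rational function of $t,$ with coefficients that are polynomials in the moments of $X$ up to order $2n,$ and that
\begin{equation} \label{main}
    h(X) = \lim_{n\to\infty} \frac12 \int_0^\infty \left( \pp_n(X,t) - \frac{m}{2\pi e+t} \right) dt
\end{equation}
for every continuous $X$ in $\BR^m$ that has a moment-generating function (MGF). Formulas for mutual information follow by taking differences.

We reprove this result in three steps. First, we express the PMMSE through Gram determinants. Second, we read off its rational form and its coefficients from one row and column operation. Finally, we pass to the limit in~\eqref{immse}. Most of the simplification is in the second step.

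\subsection{Overview of Main Results}

The idea is easiest to see for a scalar $X.$ Put $Y=\sqrt{t}X+N,$ and let $\Gamma(U_1,\dots,U_k):=\det(\BE[U_iU_j])_{i,j}$ denote the Gram determinant. The PMMSE is the squared distance from $X$ to the span of $1,Y,\dots,Y^n,$ so
\begin{equation} \label{idea}
    \pp_n(X,t) = \frac{\Gamma(X,1,Y,Y^2,\dots,Y^n)}{\Gamma(1,Y,\dots,Y^n)} = \frac{\Gamma(X,1,N,Y^2,\dots,Y^n)}{\Gamma(1,Y,\dots,Y^n)}.
\end{equation}
In the last expression we have subtracted $\sqrt{t}X$ from the entry $Y.$ Both determinants are polynomials in $t,$ by the symmetry of $N.$ For large $t,$ the entry $Y^k$ is $t^{k/2}X^k$ to leading order. With $d=1+2+\cdots+n,$ the top term of the denominator is therefore $t^d\,\Gamma(1,X,\dots,X^n),$ and that of the numerator is
\begin{equation}
    t^{d-1}\,\Gamma(N,1,X,\dots,X^n) = t^{d-1}\,\Gamma(1,X,\dots,X^n),
\end{equation}
because $N$ is a unit vector orthogonal to the powers of $X.$

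Theorem~\ref{rational} carries out this computation in any dimension. It contains the rationality theorem~\cite[Theorems 14 and 18]{AC}, with all of its assertions about the coefficients, and the vector version outlined in~\cite[Section 10]{AC}. Theorem~\ref{entropy} is the entropy formula~\eqref{main}, which is~\cite[Theorems 32 and 45]{AC}. Theorem~\ref{mutual} gives the two formulas for mutual information~\cite[Theorems 34 and 44]{AC}.

Two companion results in~\cite{AC} concern $\BE[X\mid X+N]$: it is a polynomial only for Gaussian or constant $X,$ and for a class of bounded inputs its polynomial approximations converge faster than any power of the degree. Neither is needed for~\eqref{main}. We include brief proofs of both, the second for all bounded inputs.

\subsection{Related Literature}

The closest work is~\cite{AC}, together with its conference versions~\cite{AC19,AC21}. The statements proved here, and the plan of inserting the PMMSE into~\eqref{immse} and applying monotone convergence, are due to Alghamdi and Calmon. Our theorem numbers and comparisons refer to the arXiv version of September 2021.

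The proof of rationality in~\cite{AC} inverts the moment matrix by Cramer's rule and tracks parities over permutations. Its hardest point is the leading coefficient of the numerator. For continuous inputs, this coefficient is deduced from the MMSE dimension theorem of Wu and Verd\'u~\cite{WV}. It is then transferred to arbitrary inputs through the truncated Hamburger moment problem~\cite{CF}. A second proof, in the last appendix of~\cite{AC}, proceeds through six identities among sums over permutations. The vector case rests on a multidimensional MMSE dimension theorem, which occupies another appendix. Identity~\eqref{idea} replaces all of these arguments. For the limit in $n,$ we use a short Fourier argument in place of the density theorems of Carleman and Petersen quoted in~\cite{AC}.

Our tools are classical. The Gram formula for a distance can be found in~\cite[Chapter IX]{Gantmacher}, and the Fourier proof that polynomials are dense under an exponential moment in~\cite[Chapter 3]{DX}. The exchange in~\eqref{idea} is a determinant analogue of the familiar identity $t\,\mm(X\mid Y)=\mm(N\mid Y),$ which is used in~\cite{WV} and in~\cite{AC} to study the MMSE dimension. We are not aware of an earlier use of it for the coefficients of the PMMSE. The integral representation of entropy by the MMSE comes from~\cite{GSV}. An early relative of~\eqref{main} is Fintushal's approximation of Fisher information by rational functions of moments~\cite{Fintushal}.

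As for the companion results, it is already noted in~\cite{AC} that linear growth of the conditional expectation excludes polynomials of higher degree. A linear bound for every integrable input is due to Polyanskiy and Wu~\cite[Proposition 2]{PW}; we obtain one from Chebyshev's association inequality. For the rate of approximation, we dominate the output density by a Gaussian and truncate a Hermite series, instead of using Freud weights. This standard device also appears in the work of Chen and Wu on empirical Bayes~\cite{CW}.

\subsection{Paper Organization}

Section~\ref{sec:pmmse} gives the determinant formula for the PMMSE and its convergence to the MMSE. Rationality is proved in Section~\ref{sec:gauss}, and the formulas for entropy and mutual information in Sections~\ref{sec:entropy} and~\ref{sec:mutual}. Section~\ref{sec:cond} treats the companion results. Two standard lemmas are proved in the appendices.

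\subsection{Notation}

An $m$-RV is a random vector in $\BR^m,$ and a RV is a $1$-RV. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\dist$ for the norm and distance in $L^2.$ An $m$-RV $X$ is \emph{continuous} if it has a Lebesgue density. It \emph{has a MGF} if $\BE[e^{\delta\|X\|}]<\infty$ for some $\delta>0$; by H\"older's inequality, this holds exactly when each coordinate has a MGF. Its covariance matrix is $\Sigma_X.$ For a RV $X,$ we write $\sigma_X^2$ for the variance and $\calX_k:=\BE[X^k].$ Logarithms are natural, and we set $h(X)=-\infty$ when $X$ is not continuous.

For an $m$-RV $Y,$ let $Y^{(n)}$ be the list of monomials $Y^\alpha=Y_1^{\alpha_1}\cdots Y_m^{\alpha_m}$ of degree $|\alpha|:=\alpha_1+\cdots+\alpha_m\le n.$ Their span is $\SP_n(Y),$ and their matrix of inner products is $\bM_{Y,n}.$ Thus, $\det \bM_{Y,n}=\Gamma(Y^{(n)}).$ The letter $N$ always denotes a standard normal vector independent of the channel input and of the same dimension. The monic Hermite polynomials $\He_k$ satisfy $\BE[\He_j(N)\He_k(N)]=k!\,\delta_{jk}$ for scalar $N.$

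\subsection{Assumptions}

Rationality of the $n$-th PMMSE requires only $\BE[\|X\|^{2n}]<\infty.$ The entropy formula requires a MGF, and the formulas for mutual information also require the continuous marginals to have finite entropy. These are the hypotheses of~\cite{AC}. Beyond textbook facts, we quote two results. One is~\eqref{immse}, which is the integrated form of~\cite[Theorem 2]{GSV} and is also the starting point of~\cite{AC}. The other is the lower semicontinuity of relative entropy~\cite{Posner}: if probability measures $P_k$ on $\BR^m$ converge weakly to $P,$ then $D(P\|Q)\le\liminf_k D(P_k\|Q)$ for every probability measure $Q.$

\section{Polynomial MMSE: A Determinant Formula and Convergence} \label{sec:pmmse}

\begin{definition}[PMMSE, \cite{AC}]
Let $X$ and $Y$ be $m$-RVs such that $\BE[\|X\|^2]$ and $\BE[\|Y\|^{2n}]$ are finite. The $n$-th PMMSE of $X$ given $Y$ is
\begin{equation}
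    \pp_n(X\mid Y) := \sum_{i=1}^m \dist\left(X_i,\SP_n(Y)\right)^2.
\end{equation}
Replacing $\SP_n(Y)$ by the space $L^2(\sigma(Y))$ of all square-integrable functions of $Y$ gives $\mm(X\mid Y).$ When $Y=\sqrt{t}X+N,$ we denote the two errors by $\pp_n(X,t)$ and $\mm(X,t).$
\end{definition}

We use two elementary rules for Gram determinants. Both hold whether or not the entries are linearly independent.
\begin{enumerate}[label=(G\arabic*)]
    \item \label{G1} The value of $\Gamma$ is unchanged if we reorder its entries, or add to one entry a linear combination of the others. Multiplying one entry by $c$ multiplies $\Gamma$ by $c^2.$
    \item \label{G2} We have $\Gamma(V,U_1,\dots,U_k)=\dist\left(V,\Span(U_1,\dots,U_k)\right)^2\,\Gamma(U_1,\dots,U_k).$
\end{enumerate}
For~\ref{G1}, apply the same operation to the rows and to the columns. For~\ref{G2}, subtract from $V$ its projection onto the span, which makes the matrix block diagonal.

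If $Y$ is continuous, then its monomials are linearly independent, since a nonzero polynomial vanishes only on a Lebesgue-null set. In this case,~\ref{G2} gives $\Gamma(Y^{(n)})>0$ and
\begin{equation} \label{gram}
    \pp_n(X\mid Y) = \frac{\sum_{i=1}^m \Gamma(X_i,Y^{(n)})}{\Gamma(Y^{(n)})}.
\end{equation}
The behavior as the degree grows is described by the following standard fact.

\begin{lemma} \label{dense}
If $Y$ has a MGF, then the polynomials in $Y$ are dense in $L^2(\sigma(Y)).$ Consequently, $\pp_n(X\mid Y)$ decreases to $\mm(X\mid Y)$ for every square-integrable $X.$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dense}.
\end{proof}

\section{Rationality of the PMMSE in Gaussian Channels} \label{sec:gauss}

To describe the coefficients in the scalar case, we use the following sets from~\cite{AC}.

\begin{definition}
For a RV $X,$ let $H_{\ell,w,k}(X)$ be the set of integer linear combinations of products $\calX_{k_1}\cdots\calX_{k_r}$ in which $k_1+\cdots+k_r=\ell,$ $r\le w,$ and $1\le k_i\le k.$ The empty product is $1.$
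\end{definition}

\begin{theorem} \label{rational}
Fix $n\ge1$ and an $m$-RV $X$ with $\BE[\|X\|^{2n}]<\infty,$ and set $d:=\sum_{|\alpha|\le n}|\alpha|=m\binom{n+m}{m+1}.$ For every $t\ge0,$
\begin{equation} \label{ratio}
    \pp_n(X,t) = \frac{a_0+a_1t+\cdots+a_{d-1}t^{d-1}}{b_0+b_1t+\cdots+b_dt^d},
\end{equation}
where the denominator is $\det\bM_{\sqrt{t}X+N,n}>0$ and the coefficients have the following properties.
\begin{enumerate}[label=(\roman*)]
    \item \label{p1} Each $a_j$ and $b_j$ is a fixed polynomial, with integer coefficients, in the moments of $X$ of order at most $2n.$ It is unchanged when a constant is added to $X.$
    \item \label{p2} The extreme coefficients are
    \begin{equation}
        b_0=\det\bM_{N,n}, \qquad a_0=b_0\tr\Sigma_X, \qquad b_d=\det\bM_{X,n}, \qquad a_{d-1}=m\det\bM_{X,n}.
    \end{equation}
    \item \label{p3} If $m=1,$ then $b_0=\prod_{k=1}^n k!,$ $b_1=d\,\sigma_X^2\,b_0,$ and
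    \begin{equation} \label{homog}
        a_j\in H_{2j+2,\,\min(n,2j)+2,\,\tau_j}(X), \qquad b_j\in H_{2j,\,\min(n+1,2j),\,2\min(n,j)}(X),
    \end{equation}
    where $\tau_j:=\max\{2,\ \min(n,2j)+1,\ 2\min(n,j)\}\le2\min(n,j+1).$
\end{enumerate}
\end{theorem}

Part~\ref{p2} immediately gives the high-SNR behavior that makes the integrals in~\eqref{main} finite.

\begin{corollary} \label{tail}
If $\det\bM_{X,n}>0,$ in particular if $X$ is continuous, then $\pp_n(X,t)=m/t+O(t^{-2})$ as $t\to\infty.$
\end{corollary}

\begin{example}
Let $n=2,$ and let $X$ be a RV with zero mean, unit variance, and $\calX_4<\infty.$ Then $X,1,N$ are orthonormal, so the numerator $\Gamma(X,1,N,Y^2)$ in~\eqref{idea} is the squared distance from $Y^2$ to their span. The component of $Y^2$ orthogonal to this span is
\begin{equation}
    (N^2-1)+2\sqrt{t}\,XN+t\,(X^2-\calX_3X-1).
\end{equation}
The three summands are orthogonal. Hence, the numerator is $2+4t+(\calX_4-\calX_3^2-1)t^2,$ in agreement with~\cite[equation (21)]{AC}. \hfill\qedsymbol
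\end{example}

\subsection{Proof of Theorem~\ref{rational}}

For real $s,$ put $Y=sX+N$ and
\begin{equation}
    A_i(s):=\Gamma(X_i,Y^{(n)}), \qquad B(s):=\Gamma(Y^{(n)}).
\end{equation}
Since $Y$ is continuous,~\eqref{gram} shows that $B>0$ and that $\pp_n(X,t)=\sum_iA_i(\sqrt{t})/B(\sqrt{t}).$

\paragraph{Step 1: Polynomiality.}
Expand each inner product using the independence of $X$ and $N.$ The moments of $N$ are integers and $n+1\le2n,$ so $A_i$ and $B$ are integer polynomials in $s$ and in the moments of $X$ of order at most $2n.$ The pair $(X,-sX+N)$ has the same law as $(X,-Y),$ and negating $Y$ changes only the signs of its monomials. By~\ref{G1}, $A_i$ and $B$ are thus even in $s,$ i.e., they are polynomials in $t=s^2.$ Let $a_j$ and $b_j$ be the coefficients of $t^j$ in $\sum_iA_i$ and in $B.$

Shifting $X$ adds a multiple of $1$ to $X_i,$ and adds a combination of lower-degree monomials to each $Y^\alpha.$ By~\ref{G1}, the determinants do not change. This proves~\ref{p1}.

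\paragraph{Step 2: Degrees and extreme coefficients.}
At $s=0$ we have $Y=N,$ so $b_0=\det\bM_{N,n}.$ The projection of $X_i$ onto $\SP_n(N)$ is $\BE[X_i],$ so~\ref{G2} gives $a_0=b_0\tr\Sigma_X.$

Now let $s\to\infty.$ For $|\alpha|\le n,$ we have $s^{-|\alpha|}Y^\alpha=(X+N/s)^\alpha\to X^\alpha$ in $L^2.$ Rescaling the entries of $B$ therefore gives
\begin{equation} \label{limB}
    s^{-2d}B(s)\longrightarrow\Gamma(X^{(n)})=\det\bM_{X,n}.
\end{equation}
The entries of $A_i$ include both $X_i$ and $Y_i,$ so we may replace $Y_i$ by $Y_i-sX_i=N_i.$ Writing $L_i(Y)$ for the list $Y^{(n)}$ with the monomial $Y_i$ removed, we obtain
\begin{equation}
    A_i(s)=\Gamma\left(N_i,X_i,L_i(Y)\right).
\end{equation}
The degrees of the monomials in $L_i$ add up to $d-1.$ Hence,
\begin{equation} \label{limA}
    s^{-2(d-1)}A_i(s)\longrightarrow\Gamma\left(N_i,X_i,L_i(X)\right)=\Gamma(N_i,X^{(n)})=\det\bM_{X,n}.
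\end{equation}
The last equality is~\ref{G2}, as $N_i$ is a unit vector orthogonal to $\SP_n(X).$ By~\eqref{limB} and~\eqref{limA}, the degrees of $B$ and $A_i$ in $t$ are at most $d$ and $d-1,$ and the coefficients of these powers both equal $\det\bM_{X,n}.$ This proves~\eqref{ratio} and~\ref{p2}.

\paragraph{Step 3: The scalar coefficients.}
Let $m=1.$ By~\ref{G1}, $b_0=\Gamma(\He_0(N),\dots,\He_n(N))=\prod_{k=1}^nk!.$

The inner product $\BE[Y^p]$ is an integer combination of the terms $s^k\calX_k,$ and $\BE[XY^p]$ is one of the terms $s^k\calX_{k+1},$ where $0\le k\le p.$ Expanding the determinants, we see that $B$ is an integer combination of products of the first type below, and $A_1$ of products of the other two types:
\begin{equation}
    \prod_{r=0}^n s^{k_r}\calX_{k_r}, \qquad\quad \calX_2\prod_{r=0}^n s^{k_r}\calX_{k_r}, \qquad\quad s^{u+v}\calX_{u+1}\calX_{v+1}\prod_{r=1}^n s^{k_r}\calX_{k_r}.
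\end{equation}
Here, $0\le k_r\le2n$ and $0\le u,v\le n.$ Consider a product whose degree in $s$ is $2j.$ Its moment indices add up to $2j$ for the first type, and to $2j+2$ for the others. After the factors $\calX_0=1$ are deleted, the number of moments is at most this sum, and it is also at most $n+1$ or $n+2,$ respectively. Further, $k_r\le2\min(n,j)$ and $u,v\le\min(n,2j).$ This is~\eqref{homog}.

In particular, $b_1$ depends only on $\calX_1$ and $\calX_2,$ so by shift-invariance we may compute it for $X\sim\mathcal{N}(0,\sigma_X^2).$ Then $Y$ has the law of $(1+\sigma_X^2t)^{1/2}N,$ and~\ref{G1} gives $B=(1+\sigma_X^2t)^d\,b_0.$ Thus, $b_1=d\,\sigma_X^2\,b_0.$ \hfill\qedsymbol

\section{Differential Entropy in Terms of Moments} \label{sec:entropy}

Following~\cite{AC}, for an $m$-RV $X$ with $\BE[\|X\|^{2n}]<\infty$ we set
\begin{equation} \label{hn}
    h_n(X):=\frac12\int_0^\infty\left(\pp_n(X,t)-\frac{m}{2\pi e+t}\right)dt.
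\end{equation}
By Theorem~\ref{rational}, the integrand is a rational function determined by the moments of $X$ of order at most $2n.$ If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $\Sigma_X,$ the usual formula for the linear MMSE gives
\begin{equation} \label{linear}
    \mm(X,t)\le\pp_n(X,t)\le\pp_1(X,t)=\sum_{i=1}^m\frac{\lambda_i}{1+\lambda_it}\le\min\left(\tr\Sigma_X,\frac{m}{t}\right).
\end{equation}
Hence, the integrands in~\eqref{hn} and in~\eqref{hint} below are bounded above by the integrable function $\min(\tr\Sigma_X,\,2\pi em/t^2),$ and the integrals are well-defined in $[-\infty,\infty).$ We need the following known consequence of the I-MMSE relation.

\begin{lemma} \label{integral}
Every square-integrable $m$-RV $X$ satisfies
\begin{equation} \label{hint}
    h(X)=\frac12\int_0^\infty\left(\mm(X,t)-\frac{m}{2\pi e+t}\right)dt.
\end{equation}
\end{lemma}
\begin{proof}
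See Appendix~\ref{app:integral}.
\end{proof}

\begin{theorem} \label{entropy}
If the $m$-RV $X$ has a MGF, then
\begin{equation}
    \frac12\log\left((2\pi e)^m\det\Sigma_X\right)=h_1(X)\ge h_2(X)\ge\cdots \qquad\text{and}\qquad \lim_{n\to\infty}h_n(X)=h(X).
\end{equation}
The value $-\infty$ is allowed. If $X$ is continuous, then every $h_n(X)$ is finite.
\end{theorem}
\begin{proof}
For each $t,$ the output $\sqrt{t}X+N$ has a MGF, so $\pp_n(X,t)$ decreases to $\mm(X,t)$ by Lemma~\ref{dense}. The integrands in~\eqref{hn} have a common integrable upper bound. Monotone convergence and Lemma~\ref{integral} then show that $h_n(X)$ decreases to $h(X).$ Integrating the expression for $\pp_1$ in~\eqref{linear} gives $h_1(X)=\frac12\sum_i\log(2\pi e\lambda_i).$ Finiteness for continuous $X$ follows from Corollary~\ref{tail}.
\end{proof}

\section{Mutual Information in Terms of Moments} \label{sec:mutual}

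Both formulas for mutual information are differences of instances of Theorem~\ref{entropy}.

\begin{theorem} \label{mutual}
Let $Y$ be a continuous RV that has a MGF and satisfies $h(Y)>-\infty.$
\begin{enumerate}[label=(\roman*)]
    \item Suppose that $X$ takes finitely many values $x,$ with probabilities $P_X(x)>0,$ and let $Y_x$ have the law of $Y$ given $X=x.$ Then
    \begin{equation} \label{mi1}
        I(X;Y)=\lim_{n\to\infty}\frac12\int_0^\infty\Big(\pp_n(Y,t)-\sum_xP_X(x)\,\pp_n(Y_x,t)\Big)\,dt.
    \end{equation}
    \item Suppose that $X$ is a continuous RV that has a MGF and satisfies $h(X)>-\infty,$ and let $W=(X,Y).$ Then
    \begin{equation} \label{mi2}
        I(X;Y)=\lim_{n\to\infty}\frac12\int_0^\infty\Big(\pp_n(X,t)+\pp_n(Y,t)-\pp_n(W,t)\Big)\,dt.
    \end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
In (i), each $Y_x$ has a density bounded by $p_Y/P_X(x),$ where $p_Y$ is the density of $Y,$ so it has a MGF. In (ii), $W$ has a MGF because its coordinates do. The continuous marginals have finite entropy, so in the two cases
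\begin{equation} \label{differences}
    I(X;Y)=h(Y)-\sum_xP_X(x)\,h(Y_x) \qquad\text{and}\qquad I(X;Y)=h(X)+h(Y)-h(W),
\end{equation}
respectively. The second identity also holds if $W$ has no density: the law of $W$ is then not absolutely continuous with respect to the product of its marginals, and both sides are $+\infty.$

Replace $h$ by $h_n$ on the right-hand sides in~\eqref{differences}. The multiples of $1/(2\pi e+t)$ cancel, leaving the expressions under the limits in~\eqref{mi1} and~\eqref{mi2}. Theorem~\ref{entropy}, applied to each term, completes the proof.
\end{proof}

\section{Two Companion Results on the Conditional Expectation} \label{sec:cond}

In this section, $X$ is an integrable RV, $Y=X+N,$ and $\varphi$ is the standard normal density. The density $p(y)=\BE[\varphi(y-X)]$ of $Y$ is smooth and positive, and
\begin{equation} \label{tweedie}
    f(y):=\BE[X\mid Y=y]=\frac{\BE[X\varphi(y-X)]}{p(y)}=y+\frac{p'(y)}{p(y)}.
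\end{equation}

\subsection{Polynomial Conditional Expectations}

\begin{theorem}[{\cite[Theorem 3]{AC}}]
The conditional expectation $\BE[X\mid Y]$ is a polynomial in $Y$ if and only if $X$ is Gaussian or constant, in which case its degree is at most $1.$
\end{theorem}
\begin{proof}
Fix $y,$ put $U=|y-X|,$ and let $U'$ be an independent copy of $U.$ Since $\varphi$ decreases on $[0,\infty),$ we have $(U-U')(\varphi(U)-\varphi(U'))\le0.$ Taking expectations yields
\begin{equation}
    |p'(y)|\le\BE[U\varphi(U)]\le\BE[U]\,\BE[\varphi(U)]\le\left(|y|+\BE[|X|]\right)p(y).
\end{equation}
Suppose that $f(Y)$ is almost surely a polynomial in $Y.$ By continuity, $f$ equals this polynomial everywhere, and the bound shows that its degree is at most $1.$ By~\eqref{tweedie}, $\log p$ is then a polynomial of degree at most $2,$ so $Y\sim\mathcal{N}(\mu,v)$ for some $\mu$ and $v.$ The characteristic function of $X$ is thus $u\mapsto e^{i\mu u-(v-1)u^2/2}.$ It is bounded, so $v\ge1,$ and $X$ is Gaussian or constant. The converse is immediate from~\eqref{tweedie}.
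\end{proof}

\subsection{Rate of Polynomial Approximation}

Let $E_n[X\mid Y]$ be the projection of $X,$ or equivalently of $f(Y),$ onto $\SP_n(Y).$ The next bound gives the rate $O(n^{-k/2})$ of~\cite[Theorem 28]{AC} without the symmetry and monotonicity assumed there of the law of $X.$

\begin{theorem}
If $|X|\le M,$ then for all integers $k\ge1$ and $n\ge\max(k-1,1),$
\begin{equation}
    \left\|E_n[X\mid Y]-\BE[X\mid Y]\right\|_2^2\le\sqrt2\,e^{M^2/2}M^2\left(\frac{8M^2k^2}{n}\right)^k.
\end{equation}
\end{theorem}
\begin{proof}
The functions $\mu_r(y):=\BE[X^r\varphi(y-X)]/p(y),$ for $r\ge1,$ satisfy $|\mu_r|\le M^r$ and $\mu_r'=\mu_{r+1}-\mu_1\mu_r.$ Thus, the derivative of a product of them with index sum $r$ is a signed sum of at most $2r$ products with index sum $r+1.$ Starting from $f=\mu_1,$ we obtain $|f^{(k)}|\le2^kk!\,M^{k+1}$ for every $k.$

Put $g(z)=f(\sqrt2z)$ and expand $g(N)=\sum_jc_j\He_j(N)/\sqrt{j!}$ in $L^2.$ Integration by parts gives $\BE[g^{(k)}(N)\He_{j-k}(N)]=\sqrt{j!}\,c_j$ for $j\ge k.$ For $j>n,$ we have $j\ge k$ and $j!/(j-k)!=k!\binom{j}{k}\ge k!\,(n/k)^k.$ By Bessel's inequality,
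\begin{equation}
    k!\left(\frac{n}{k}\right)^k\sum_{j>n}c_j^2\le\left\|g^{(k)}(N)\right\|_2^2\le8^k(k!)^2M^{2k+2}.
\end{equation}
Since $k!\le k^k,$ truncating the series yields a polynomial $q$ of degree at most $n$ with $\|(f-q)(\sqrt2N)\|_2^2\le M^2(8M^2k^2/n)^k.$ Finally, $(y-x)^2\ge y^2/2-x^2$ shows that $p$ is at most $\sqrt2\,e^{M^2/2}$ times the density of $\sqrt2N.$ So $\|f(Y)-q(Y)\|_2^2$ obeys the stated bound, and $E_n[X\mid Y]$ is at least as close to $f(Y)$ as $q(Y)$ is.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{dense}: Density of Polynomials} \label{app:dense}

Suppose that $\BE[e^{\delta\|Y\|}]<\infty$ and that $g(Y)\in L^2$ is orthogonal to every polynomial in $Y.$ By the Cauchy--Schwarz inequality, $|g(Y)|e^{\delta\|Y\|/2}$ is integrable. Hence, $F(z):=\BE[g(Y)e^{z\cdot Y}]$ is holomorphic on the connected set $\{z\in\mathbb{C}^m:\|\mathrm{Re}\,z\|<\delta/2\}.$ Its derivatives at $0$ are the numbers $\BE[g(Y)Y^\alpha]=0,$ so $F$ vanishes identically. On $i\BR^m,$ this says that the finite signed measure $g\,dP_Y$ has zero Fourier transform. Therefore, $g(Y)=0$ almost surely, which proves density. The second assertion follows because the distance from $X_i$ to the increasing subspaces $\SP_n(Y)$ decreases to its distance from the closure of their union. \hfill\qedsymbol

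\section{Proof of Lemma~\ref{integral}: Entropy as an Integral of the MMSE} \label{app:integral}

Put $V_T=X+N/\sqrt{T}.$ Then $I(X;\sqrt{T}X+N)=h(V_T)-\frac{m}{2}\log(2\pi e/T),$ so~\eqref{immse} gives
\begin{equation}
    \frac12\int_0^T\left(\mm(X,t)-\frac{m}{2\pi e+t}\right)dt=h(V_T)-\frac{m}{2}\log\left(1+\frac{2\pi e}{T}\right).
\end{equation}
It remains to check that $h(V_T)\to h(X)$ as $T\to\infty.$ Adding independent noise cannot decrease entropy, so $h(V_T)\ge h(X).$ In the other direction, every square-integrable $m$-RV $V,$ continuous or not, satisfies
\begin{equation}
    h(V)=\frac{m}{2}\log(2\pi)+\frac12\BE\left[\|V\|^2\right]-D(P_V\|P_N).
\end{equation}
Since $V_T\to X$ in mean square, the second moments converge and the laws converge weakly. Lower semicontinuity of relative entropy yields $\limsup_{T\to\infty}h(V_T)\le h(X).$ \hfill\qedsymbol

\end{document}
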